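# SECOND-ORDER NECESSARY CONDITIONS FOR CONSTRAINED CONTROL PROBLEMS WITH LIPSCHITZ DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order multiplier rule is proved for a minimax control problem with pure state inequalities, endpoint equalities, and a mixed constraint $G(t,x,u)\in\Gamma(t)$. All functions, including the dynamics and the equality constraints, are only Lipschitz in the state and the control, and the sets $\Gamma(t)$ are only closed. The mixed constraint must satisfy a uniform condition of Mangasarian–Fromovitz type, but no normality is assumed. For each critical direction whose second-order difference quotients satisfy convergence and integrability conditions, one multiplier satisfies the Euler inclusion with directional limiting subgradients, the minimum condition, and a second-order inequality. In general the multiplier depends on a prescribed second-order tangent to $\Gamma$. For convex $\Gamma(t)$ the inequality holds with the support function of the whole second-order tangent set. The theorem of Páles and Zeidan for ordinary differential equations is a special case.

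## 1. Introduction

First-order necessary conditions for constrained control problems are available for Lipschitz data (see [5], [6], [14]). Second-order conditions have required more smoothness. Páles and Zeidan [16, Theorem 4] allow the objective and the pure state inequalities to be Lipschitz, and they account for the envelope effect found by Kawasaki [13]. However, their dynamics, mixed constraints and endpoint equalities are strictly differentiable, their set $\Gamma$ is convex with nonempty interior, and a full rank condition is imposed.

Later work treats set-valued constraints [17], no-gap conditions [4], Pontryagin multipliers [3], and strong minima or general control sets [7], [9], [11]. In these papers the dynamics are differentiable in the state. In particular, Ioffe [11] proves the maximum principle for Lipschitz data but passes to differentiable data at second order. Mayer problems for differential inclusions are studied in [8] through second-order tangents to the set of trajectories. In finite dimensions, [10] treats nonconvex sets with $C^2$ functions, and [15] treats twice directionally differentiable Lipschitz functions. We know of no second-order multiplier rule for control problems whose dynamics, mixed constraints and endpoint equalities are merely Lipschitz.

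The purpose of this paper is to prove such a rule. It is Theorem 3, which improves [16, Theorem 4] as follows.

- No function has to be differentiable. Expansions are needed only in the tested direction and along one sequence of step sizes.
- The sets $\Gamma(t)$ may be nonconvex, depend measurably on $t$, and have empty interior.
- The rank condition is replaced by a weaker condition of Mangasarian–Fromovitz type.
- Control directions may be unbounded, and uniform bounds on difference quotients are replaced by integrable ones.
- The same multiplier satisfies the minimum condition, within the radius on which optimality and regularity are assumed.

The multiplier depends on the direction and, for nonconvex $\Gamma$, on a chosen second-order tangent. We do not treat sufficiency or the Banach space problem of [16, Section 4].

Since the constraints cannot be linearized, we move the residuals of an approximate variation into the constraints and multiply them by a parameter $s$. Optimality prevents $s$ from being reduced to zero. Where the reduction stops, the first-order condition with respect to $s$ is the desired second-order inequality. The argument uses a Lyusternik–Graves iteration and Ioffe's reduction to unconstrained Bolza problems [11]. The link between a direction of perturbation and a sign condition on multipliers is known from directional regularity theory [1].

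Sections 2 and 3 contain the tools. Section 4 gives a multiplier rule for approximating sequences of any order, and Section 5 deduces the main theorem. Section 6 recovers the theorem of [16] and gives two examples.

## 2. The Euler–Lagrange inclusion

We write $\partial$ for the limiting subdifferential and $N_\Gamma$ for the limiting normal cone. Their directional versions (see [2], [10]) are
$$
\partial g(z;\zeta):=\operatorname*{Limsup}_{\varepsilon\to0+,\ \zeta'\to\zeta}\partial g(z+\varepsilon\zeta'),\qquad
N_\Gamma(y;v):=\operatorname*{Limsup}_{\varepsilon\to0+,\ v'\to v}N_\Gamma(y+\varepsilon v').
$$
They are contained in $\partial g(z)$ and $N_\Gamma(y)$. The support function of a set $Q$ is $\delta^*(\cdot\,;Q)$.

For Lipschitz functions we use the sum, maximum and chain rules, and the fact that a partial subgradient is a component of a full one [18, Chapter 10]. A subgradient of $\operatorname{dist}(\cdot,\Gamma)$ at $y$ is normal to $\Gamma$ at a point nearest to $y$, and it has norm one if $y\notin\Gamma$ [18, 8.53]. For measurable selections and the measurability of normal cones and subdifferentials, see [18, Chapter 14].

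The only result on dynamic optimization that we need is the following.

**Theorem 1** ([12]; [5, Theorem 18.1]). *Let $\tilde y$ give a finite local minimum, in the uniform norm, to*
$$
\ell(y(a),y(b))+\int_a^b\Lambda(t,y,\dot y)\,dt
$$
*among absolutely continuous functions with $(y(a),y(b))$ in a closed set $Q$. Let $\ell$ be locally Lipschitz. Let $\Lambda$ be measurable in $t$ and Lipschitz in $(y,\dot y)$, with an integrable constant, for $y$ in a tube around $\tilde y$ and all $\dot y$. Then there is an absolutely continuous $q$ with $(q(a),-q(b))\in(\partial\ell+N_Q)(\tilde y(a),\tilde y(b))$ such that, for a.e. $t$,*
$$
\dot q\in\operatorname{co}\{\omega:(\omega,q)\in\partial\Lambda(t,\tilde y,\dot{\tilde y})\},
$$
*and $\dot{\tilde y}(t)$ minimizes $\dot y\mapsto\Lambda(t,\tilde y(t),\dot y)-q(t)\cdot\dot y$.*

Given an integrable $w\ge1$ on $[a,b]$, let $Z$ be the Banach space of pairs $z=(x,u)$, with $x$ absolutely continuous and $u$ measurable, for which
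$$
\|z\|:=|x(a)|+\int_a^b(|\dot x|+w|u|)\,dt<\infty .
$$

**Lemma 1.** *Let $a=t_0<\dots<t_l=b$, let $S$ be an open interval, and let $(\tilde z,\tilde s)$ give a finite minimum over $Z\times S$ to*
$$
\ell(x(t_0),\dots,x(t_l),s)+\int_a^b\mathcal L(t,x,s,\dot x,u)\,dt .
$$
*Assume that $\ell$ is locally Lipschitz, and that $\mathcal L$ is measurable in $t$ and Lipschitz in the other variables with an integrable constant. Then there are a subgradient $(\pi_0,\dots,\pi_l,\sigma_0)$ of $\ell$ at the minimizer and integrable functions $\omega,\sigma_1$ such that*
$$
\sum_i\pi_i+\int_a^b\omega\,dt=0,\qquad \sigma_0+\int_a^b\sigma_1\,dt=0. \tag{1}
$$
*Moreover, with $p(t):=\sum_{t_i>t}\pi_i+\int_t^b\omega$, we have for a.e. $t$*
$$
(\omega,\sigma_1)\in\operatorname{co}\{(\omega',\sigma'):(\omega',\sigma',-p,0)\in\partial\mathcal L(t,\tilde x,\tilde s,\dot{\tilde x},\tilde u)\}, \tag{2}
$$
$$
(\dot{\tilde x},\tilde u)\ \text{ minimizes }\ (\dot x,u)\mapsto\mathcal L(t,\tilde x,\tilde s,\dot x,u)+p\cdot\dot x. \tag{3}
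$$

*Proof.* Write $u=\dot y/w$ with a new state $y$. Regard $s$ as a state too, use $s(a)$ in $\ell$, and add $C|\dot s|$ to $\mathcal L$, where $C$ is the integral of its Lipschitz constant. These changes preserve minimality.

Rescale the intervals $[t_{i-1},t_i]$ to one interval and collect the restrictions of the states in one vector. The matching conditions define a subspace $Q$, so Theorem 1 applies. The new Lagrangian is a sum of functions of separate variables, hence its Euler inclusion and minimum condition split over the intervals.

The adjoint of $y$ vanishes. The adjoint of $s$ is continuous and runs from $\sigma_0$ to $0$. The adjoint $q$ of $x$ satisfies $q(a)=\pi_0$ and $q(b)=-\pi_l$, and it jumps by $\pi_i$ at each interior node. Thus $q=-p$ a.e., and (1)–(3) follow. □

## 3. Distance functions of moving sets

We shall deform a constraint set in such a way that the derivative with respect to the parameter is controlled by many residuals at once.

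Let $\Gamma$ be a nonempty compact subset of a Euclidean space, of diameter at most $C_0$. If $\Gamma$ is convex, let $\iota(\Gamma)>0$ be the largest $\iota\le1$ such that $\Gamma$ contains a ball of radius $\iota$ of its affine hull. Fix a vector $e_0$ and positive numbers $\rho,\varepsilon,\delta$ with
$$
\varepsilon\le1,\quad \delta\le\tfrac12,\quad 3C_0\delta\le1,\quad \rho\le\delta^4\varepsilon,\quad \rho|e_0|\le\delta^4 .
$$
Let $E$ be a compact set containing $e_0$, and assume one of the following:

- $E=\{e_0\}$;
- $\Gamma$ is convex, and the vectors of $E-e_0$ are parallel to its affine hull and have norm at most $\iota(\Gamma)/\delta$.

For $|s|\le3\rho$ put
$$
\Gamma_s:=\bigcap_{e\in E}(\Gamma+se),\qquad D(y,s):=\operatorname{dist}(y,\Gamma_s).
$$

**Lemma 2.** *We have $|D(y,s)-\operatorname{dist}(y,\Gamma)|\le\delta$. For $|s|\le2\rho$, the function $D$ is Lipschitz with constant $1$ in $y$ and $1/\rho$ in $s$. If $0<s<2\rho$ and $(\varphi,-\sigma)\in\partial D(y,s)$, then:*

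(a) *$|\varphi|=1$ whenever $D(y,s)>0$;*

(b) *$\sigma\le\varphi\cdot e$ for all $e\in E$;*

(c) *there is $y'\in\Gamma$ with $|y'-y|\le D(y,s)+2\rho|e_0|+\delta\varepsilon$ and $\operatorname{dist}(\varphi,N_\Gamma(y'))\le\delta|\varphi|$.*

*Proof.* In the first case $D(y,s)=\operatorname{dist}(y-se_0,\Gamma)$, and all assertions follow from the facts recalled in Section 2.

In the second case let $y_0$ be the center of a relative ball of radius $\iota(\Gamma)$ in $\Gamma$, and put $\varkappa:=3\rho/\delta<1$. For $e\in E$ we have $y_0+s(e_0-e)/\varkappa\in\Gamma$. By convexity,
$$
(1-\varkappa)\Gamma+\varkappa y_0\subset\Gamma_s-se_0\subset\Gamma .
$$
So each point of $\Gamma$ lies within $\varkappa C_0\le\delta^2\varepsilon$ of $\Gamma_s-se_0$, and $|D-\operatorname{dist}(\cdot,\Gamma)|\le3\delta^4+\delta^2\le\delta$.

The graph of $s\mapsto\Gamma_s$ is convex, hence $D$ is jointly convex. Its oscillation in $s\in[-3\rho,3\rho]$ is at most $2\delta\le1$, which gives the Lipschitz bound. Since $\varphi$ is a subgradient of $\operatorname{dist}(\cdot,\Gamma_s)$, (a) holds. For $e\in E$, the inclusion $\Gamma_s-se\subset\Gamma_0$ gives
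$$
0\ge D(y-se,0)-D(y,s)\ge s(\sigma-\varphi\cdot e),
$$
which is (b).

For (c), let $\bar y$ be the projection of $y$ on $\Gamma_s$, and put $y_1:=\bar y-se_0\in\Gamma$. If $\varphi=0$, take $y'=y_1$. Otherwise let $\varphi_0:=\varphi/|\varphi|$. This vector is normal to $\Gamma_s$ at $\bar y$, so $\varphi_0\cdot(y''-y_1)\le\delta^2\varepsilon$ for all $y''\in\Gamma$. As in the Brøndsted–Rockafellar theorem, let $y'$ be the projection of $y_1+\varepsilon\varphi_0$ on $\Gamma$. Then
$$
|y'-y_1|^2\le\varepsilon\varphi_0\cdot(y'-y_1)\le\delta^2\varepsilon^2,\qquad \varphi_0+(y_1-y')/\varepsilon\in N_\Gamma(y').
$$
This proves (c). □

Now let $G(x,u)$ be $L$-Lipschitz and let $W$ be open. We say that $(G,\Gamma)$ is *qualified on $W$ with constants $\kappa,\bar\varepsilon>0$* if
$$
\left.\begin{array}{l}
z\in W,\quad y\in\Gamma,\quad |y-G(z)|\le\bar\varepsilon,\\
\varphi\in N_\Gamma(y),\quad (x^*,u^*)\in\partial(\varphi\cdot G)(z)
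\end{array}\right\}\ \Longrightarrow\ |\varphi|\le\kappa|u^*|. \tag{4}
$$
This is a neighborhood form of the constraint qualification of Clarke and de Pinho [6]. For smooth equalities and inequalities it is a uniform Mangasarian–Fromovitz condition in $u$. For $G(x,u)=u$ it holds with every closed $\Gamma$.

**Lemma 3.** *Assume (4), $\delta\le\bar\varepsilon/4$ and $\delta(1+\kappa L)\le1/2$. Let $z=(x,u)\in W$, $0<s<2\rho$, and $D_0:=D(G(z),s)\le\bar\varepsilon/2$.*

(a) *If $(\varphi,-\sigma)\in\partial D(G(z),s)$ and $(x^*,u^*)\in\partial(\varphi\cdot G)(z)$, then $|\varphi|\le2\kappa|u^*|$.*

(b) *If $(x,u')\in W$ whenever $|u'-u|\le3\kappa D_0$, then one such $u'$ satisfies $G(x,u')\in\Gamma_s$.*

*Proof.* Replacing $\varphi$ by the normal given by Lemma 2(c) changes the subgradients of $\varphi\cdot G$ by at most $L\delta|\varphi|$. Hence (4) gives $(1-\delta)|\varphi|\le\kappa(|u^*|+L\delta|\varphi|)$, and (a) follows.

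For (b), let $u'$ minimize $D(G(x,\cdot),s)+|\cdot-u|/(3\kappa)$. Then $|u'-u|\le3\kappa D_0$ and $D(G(x,u'),s)\le D_0$. If the latter distance were positive, the chain rule and Lemma 2(a) would give subgradients as in (a), at $(x,u')$, with $|\varphi|=1$ and $|u^*|\le1/(3\kappa)$. This is impossible. □

## 4. A multiplier rule for approximating sequences

Let $T$ be a compact metric space, let $T_0\subset T$ be nonempty, open and closed, and let $\vartheta_1,\dots,\vartheta_d:T\to[a,b]$ be continuous. Fix $r_1,\dots,r_d\in[a,b]$ and write
$$
x[\tau]:=\big(x(\vartheta_1(\tau)),\dots,x(\vartheta_d(\tau))\big),\qquad x[r]:=(x(r_1),\dots,x(r_d)).
$$
An *arc* is a pair $z=(x,u)$ with $x:[a,b]\to\mathbf R^n$ absolutely continuous and $u:[a,b]\to\mathbf R^m$ bounded and measurable. The problem $(\mathscr P)$ is to minimize
$$
F(x):=\sup_{\tau\in T_0}f(\tau,x[\tau])
$$
over the arcs satisfying

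(i) $f(\tau,x[\tau])\le0$ for $\tau\in T\setminus T_0$;

(ii) $G(t,x(t),u(t))\in\Gamma(t)$ a.e.;

(iii) $\dot x(t)=K(t,x(t),u(t))$ a.e.;

(iv) $k(x[r])=0$.

Here $G$ and $k$ take values in Euclidean spaces. Mixed equalities are part of (ii). Several objective terms and state constraints are handled by taking a disjoint union for $T$.

Fix an admissible arc $\hat z=(\hat x,\hat u)$, and let a hat denote evaluation along it. Subtracting a constant from $f$ on $T_0$, we assume $F(\hat x)=0$. We call $\hat z$ a *regular solution with radius* $R\in\,]0,\infty[$ if there are $\bar\varepsilon,L,\kappa>0$ and an integrable $w\ge1$ with the following properties, where
$$
W(t):=\{(x,u):|x-\hat x(t)|\le\bar\varepsilon,\ |u-\hat u(t)|\le R\}.
$$

- **(R1)** $f(\tau,\cdot)$ and $k$ are $L$-Lipschitz on the closed $\bar\varepsilon$-balls around $\hat x[\tau]$ and $\hat x[r]$, and $\hat f$ is upper semicontinuous on $T$.
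- **(R2)** $K$ and $G$ are Lebesgue–Borel measurable, and for a.e. $t$ they are Lipschitz on $W(t)$ with constants $w(t)$ and $L$. The multifunction $\Gamma$ is measurable with closed values.
- **(R3)** For a.e. $t$, the pair $(G(t,\cdot),\Gamma(t))$ satisfies (4) on $\operatorname{int}W(t)$.
- **(R4)** $F(x)\ge0$ for all admissible arcs with $\|u-\hat u\|_\infty\le R$ and $\|x-\hat x\|_\infty+\|u-\hat u\|_1\le\bar\varepsilon$.

A weak local minimum satisfies (R4) for small $R$, and a strong one satisfies it for every $R$.

Let $\zeta=(\xi,\eta)$, with $\xi$ continuous and $\eta$ measurable, and let $v$ be measurable. Denote by $\partial_Tf(\tau;\xi)$ the set of limits of subgradients of $f(\tau_i,\cdot)$ at $\hat x[\tau_i]+\varepsilon_i\xi_i$, where $\tau_i\to\tau$, $\varepsilon_i\to0+$ and $\xi_i\to\xi[\tau]$. Put
$$
\mathscr H(t,z,p,\varphi):=p\cdot K(t,z)+\varphi\cdot G(t,z),
$$
$$
\mathscr E(t,p):=\big\{(\omega,\varphi):\ \varphi\in N_{\Gamma(t)}(\hat G(t);v(t)),\ \ (\omega,0)\in\partial\mathscr H(t,\cdot,p,\varphi)(\hat z(t);\zeta(t))\big\}.
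$$

A *multiplier in the direction* $(\zeta,v)$ consists of a finite nonnegative Borel measure $\mu$ on $T$, a vector $\lambda$, a function $p$ of bounded variation, and an integrable $\varphi$. We require that, for some Borel function $\alpha$, vector $\beta$ and integrable $\omega$, the following hold.

- **(M1)** $(\mu,\lambda)\ne0$ and $\operatorname{supp}\mu\subset\{\hat f=0\}$.
- **(M2)** $\beta\in\partial(\lambda\cdot k)(\hat x[r];\xi[r])$, and $\alpha(\tau)\in\operatorname{co}\partial_Tf(\tau;\xi)$ for $\mu$-a.e. $\tau$. At isolated points of $T$ the convex hull is omitted.
- **(M3)** $p(t)=\nu(]t,b])+\int_t^b\omega$ and $p(a)=-\nu(\{a\})$, where the vector measure $\nu$ is defined by
$$
\int_{[a,b]}y\cdot d\nu=\int_T\alpha(\tau)\cdot y[\tau]\,d\mu+\beta\cdot y[r]\qquad\text{for continuous }y.
$$
- **(M4)** $(\omega(t),\varphi(t))\in\operatorname{co}\mathscr E(t,p(t))$ a.e.
- **(M5)** For a.e. $t$, $\ p(t)\cdot K(t,\hat x(t),u)\ge p(t)\cdot\hat K(t)$ whenever $|u-\hat u(t)|<R$ and $G(t,\hat x(t),u)\in\Gamma(t)$.

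Let $\varepsilon_j,\rho_j>0$ satisfy $\varepsilon_j\to0$ and $\rho_j/\varepsilon_j\to0$. Arcs $z_j=(x_j,u_j)$ form an *approximating sequence* in the direction $(\zeta,v)$ if:

- **(A1)** $(x_j-\hat x)/\varepsilon_j\to\xi$ uniformly, $(u_j-\hat u)/\varepsilon_j\to\eta$ a.e., $(G(t,z_j)-\hat G)/\varepsilon_j\to v$ a.e., and $\limsup\|u_j-\hat u\|_\infty<R$.
- **(A2)** $c_j:=(K(t,z_j)-\dot x_j)/\rho_j\to c$ weakly in $L^1$, and $h_j:=k(x_j[r])/\rho_j\to h$.
- **(A3)** $G(t,z_j)-\rho_je_j\in\Gamma(t)$ a.e., where $e_j\to e$ a.e., $\int w|e_j-e|\,dt\to0$ and $\rho_j\|e_j\|_\infty\to0$.
- **(A4)** $f^\sharp(\tau):=\limsup_{\tau'\to\tau,\ j\to\infty}f(\tau',x_j[\tau'])/\rho_j<\infty$ for every $\tau\in T$.

In (A4), $\tau'=\tau$ is allowed. The function $f^\sharp$ is upper semicontinuous and may take the value $-\infty$. Finally, put
$$
\mathscr D(t):=\{e':\operatorname{dist}(G(t,z_j(t))-\rho_je',\Gamma(t))=o(\rho_j)\}.
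$$
This multifunction is measurable, has closed values, and contains $e(t)$ for a.e. $t$.

**Theorem 2.** *Let $\hat z$ be a regular solution of $(\mathscr P)$ with radius $R$. For every approximating sequence in the direction $(\zeta,v)$ there is a multiplier in that direction such that*
$$
\int_Tf^\sharp\,d\mu+\lambda\cdot h+\int_a^b(p\cdot c+\varphi\cdot e)\,dt\ge0. \tag{5}
$$
*If $\Gamma(t)$ is convex for a.e. $t$, the multiplier can be chosen so that (5) holds with $\inf_{e'\in\mathscr D(t)}\varphi(t)\cdot e'$ in place of $\varphi(t)\cdot e(t)$.*

**Remarks.** 1. By (R3) and the sum rule, (M4) implies $|\varphi|\le\kappa w|p|$ a.e. Thus $\varphi$ is essentially bounded if $w$ is.

2. The constant sequence $z_j=\hat z$ gives a first-order rule. Parabolic variations correspond to $\rho_j=\varepsilon_j^2/2$, and higher-order variations to smaller $\rho_j$.

*Proof of Theorem 2.* **Step 1: preparation.** Composing with projections, we extend $K,G,f,k$ from the sets in (R1) and (R2) to globally Lipschitz functions. We also intersect $\Gamma(t)$ with the closed ball of radius $L(\bar\varepsilon+R)+2\bar\varepsilon$ around $\hat G(t)$. For large $j$, these changes affect neither the hypotheses nor the conclusion. Put
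$$
\delta_j:=(\rho_j/\varepsilon_j+\rho_j\|e_j\|_\infty)^{1/4}\to0 .
$$
For the first assertion let $E_j(t):=\{e_j(t)\}$. For the second let
$$
E_j(t):=\{e':\ G(t,z_j(t))-\rho_je'\in\Gamma(t),\ \ |e'-e_j(t)|\le\iota(\Gamma(t))/\delta_j\}.
$$
For large $j$ and a.e. $t$, Section 3 applies to $\Gamma(t),E_j(t),e_j(t),\rho_j,\varepsilon_j,\delta_j$. Denote the resulting sets and distances by $\Gamma_j(t,s)$ and $D_j(t,y,s)$. Then
$$
\Gamma_j(t,0)=\Gamma(t),\qquad G(t,z_j(t))\in\Gamma_j(t,\rho_j).
$$
These objects are measurable in $t$. Indeed, $\iota$ is upper semicontinuous on the compact convex sets of each fixed dimension, hence Borel. Also, $\Gamma_j(t,s)$ is the zero set of the Carathéodory function $\max_{e'\in E_j(t)}\operatorname{dist}(y-se',\Gamma(t))$.

Define
$$
q_j(\tau):=\varepsilon_j+\max\{-j,\ f(\tau,x_j[\tau])/\rho_j\},\qquad
A_\tau(x,s):=f(\tau,x[\tau])+\rho_j\varepsilon_j-sq_j(\tau).
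$$
By the compactness of $T$,
$$
\text{for every continuous }\bar q>f^\sharp,\text{ we have }q_j\le\bar q\text{ for large }j. \tag{6}
$$
In particular, $q_j$ is bounded for each large $j$.

In Steps 2–4 we fix a large $j$ and a number $\theta\in\,]0,1]$. How large $j$ must be does not depend on $\theta$. The letter $C$ denotes constants independent of $j,\theta,t$.

**Step 2: reduction of the residuals.** Let $\mathscr A$ be the closed set of all $(z,s)\in Z\times[0,\rho_j]$ such that
$$
\dot x=K(t,z)-sc_j,\quad G(t,z)\in\Gamma_j(t,s),\quad |u-\hat u|\le R-\delta_j\sqrt{s/\rho_j}\quad\text{a.e.},
$$
$$
k(x[r])=sh_j,\qquad A_\tau(x,s)\le0\quad(\tau\in T).
$$
It contains $(z_j,\rho_j)$. It contains no point $(z,0)$ with $\|z-z_j\|\le2\rho_j/\delta_j$, because such a $z$ would be admissible with $F(x)\le-\rho_j\varepsilon_j$, contrary to (R4).

Starting from $(z_j,\rho_j)$, pass from $(z,s)$ to some $(z',s')\in\mathscr A$ with $s'\le s/2$ and $\|z'-z\|\le s/\delta_j$, for as long as this is possible. The total displacement in $Z$ is at most $2\rho_j/\delta_j$. Since $\mathscr A$ is complete, the process can neither reach $s=0$ nor continue forever. It therefore stops at a point $(\bar z,\bar s)\in\mathscr A$ with $\bar s>0$, and
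$$
\text{no }(z,s)\in\mathscr A\text{ satisfies }s\le\bar s/2\text{ and }\|z-\bar z\|\le\bar s/\delta_j. \tag{7}
$$

**Step 3: penalization.** The pairs $(x,s)$ with
$$
0\le s\le\rho_j,\qquad \|x-\hat x\|_\infty\le\bar\varepsilon,\qquad |\dot x|\le|\hat K|+w(\bar\varepsilon+R)+\rho_j|c_j|\ \text{ a.e.}
$$
form a totally bounded set in the uniform norm. On it the functions $A_\tau$ are equi-Lipschitz and uniformly bounded above. Choosing an almost maximizing $\tau$ at each point of a fine finite net, we obtain a finite $T'\subset T$ such that, on this set,
$$
\sup_TA_\tau\le\max_{T'}A_\tau+\varepsilon_j\bar s/2. \tag{8}
$$
Put
$$
\Delta:=\tfrac18\delta_j\sqrt{\bar s/\rho_j},\qquad M_1:=2+3R/\Delta,\qquad M_2:=3\kappa(M_1+2)+6R/\bar\varepsilon,
$$
$$
P(t,u):=M_1\big(|u-\hat u(t)|-R+7\Delta\big)^+ .
$$
Note that $|\bar u-\hat u|\le R-8\Delta$ a.e. On $Z\times[0,2\bar s]$ define
$$
V(z,s):=\max_{\tau\in T'}\big(A_\tau(x,s)+\varepsilon_j(\bar s-s)\big)^+ +|k(x[r])-sh_j|+\int_a^b|K(t,z)-sc_j-\dot x|\,dt,
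$$
$$
\Psi(z,s):=\theta(s-\bar s/2)^+ +V(z,s)+\int_a^bw\big[M_2D_j(t,G(t,z),s)+P(t,u)\big]dt .
$$
The function $\Psi$ is continuous and nonnegative, and $\Psi(\bar z,\bar s)=\theta\bar s/2$. Ekeland's principle gives a point $(\tilde z,\tilde s)$ that minimizes
$$
\Psi(z,s)+\delta_j\|z-\tilde z\|+\tfrac34\theta|s-\tilde s| \tag{9}
$$
and satisfies $\delta_j\|\tilde z-\bar z\|+\frac34\theta|\tilde s-\bar s|\le\theta\bar s/2$. Hence
$$
\bar s/3\le\tilde s\le5\bar s/3,\qquad \|\tilde z-\bar z\|\le\bar s/\delta_j,\qquad \|\tilde z-z_j\|\le3\delta_j^3\varepsilon_j. \tag{10}
$$
In particular, $\tilde s$ is an interior point, and Lemma 1 applies to (9).

We claim that
$$
|\tilde u-\hat u|\le R-6\Delta,\qquad G(t,\tilde z)\in\Gamma_j(t,\tilde s)\quad\text{a.e.} \tag{11}
$$
Fix $t$ and write $\Phi(u):=D_j(t,G(t,\tilde x(t),u),\tilde s)$. Taking $\dot x=\dot{\tilde x}(t)$ in (3) gives
$$
M_2\Phi(\tilde u)+P(t,\tilde u)\le M_2\Phi(u)+P(t,u)+2|u-\tilde u|\quad\text{for all }u. \tag{12}
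$$
By Lemma 2, $\Phi(\hat u)\le\delta_j+L\|\tilde x-\hat x\|_\infty$. So for large $j$, Lemma 3(b) provides a zero of $\Phi$ within $R/2$ of $\hat u(t)$, and $P$ vanishes there. Consequently, the left side of (12) is at most $2|\tilde u-\hat u|+R$.

For $m_0:=|\tilde u-\hat u|-R+7\Delta$ this gives $M_1m_0\le2m_0+3R$, that is, $m_0\le\Delta$. This is the first part of (11).

It follows that $\Phi(\tilde u)\le3R/M_2$, so $\Phi(\tilde u)\le\bar\varepsilon/2$ and $3\kappa\Phi(\tilde u)<\Delta$. Lemma 3(b) now gives a zero of $\Phi$ within $3\kappa\Phi(\tilde u)$ of $\tilde u$. Inserting it in (12), we get $M_2\Phi(\tilde u)\le3\kappa(M_1+2)\Phi(\tilde u)$. Thus $\Phi(\tilde u)=0$, and (11) is proved.

If $\tilde s\le\bar s/2$ and $V(\tilde z,\tilde s)=0$, then (8), (11) and $6>8/\sqrt2$ imply $(\tilde z,\tilde s)\in\mathscr A$. This contradicts (7) and (10). Therefore at least one of the following holds:
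$$
\text{(I)}\ \ \tilde s>\bar s/2,\qquad\qquad \text{(II)}\ \ V(\tilde z,\tilde s)>0 .
$$

**Step 4: approximate multipliers.** Let $B_j:=\{t:|\tilde u-\hat u|\ge R-7\Delta\}$ and $\psi_j:=\delta_j+M_1\chi_{B_j}$. On $B_j$ we have $|\tilde u-\bar u|\ge\Delta$. By (10),
$$
M_1\int_{B_j}w\,dt\le\frac{C\bar s}{\delta_j\Delta^2}=\frac{64C\rho_j}{\delta_j^3}.
$$
The definition of $\delta_j$ and (A3) then give
$$
\int_a^bw\psi_j(1+|e_j|)\,dt\le C\delta_j. \tag{13}
$$

Let $p_j,\omega_j,\sigma_0,\sigma_1$ be given by Lemma 1. Applying the calculus rules to the nonintegral part of (9), we obtain

- a nonnegative measure $\mu_j$ on $T'$ of mass at most one, and subgradients $\alpha_j(\tau)$ of $f(\tau,\cdot)$ at $\tilde x[\tau]$;
- a vector $\lambda_j$ with $|\lambda_j|\le1$, and $\beta_j\in\partial(\lambda_j\cdot k)(\tilde x[r])$.

The mass of $\mu_j$ is one if the first term of $V(\tilde z,\tilde s)$ is positive, and $|\lambda_j|=1$ if the second is. With $\nu_j$ formed from these objects as in (M3), we have
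$$
p_j(t)=\nu_j(]t,b])+\int_t^b\omega_j,\qquad \Big|\nu_j([a,b])+\int_a^b\omega_j\Big|\le\delta_j, \tag{14}
$$
$$
\sigma_0=\theta'-\int_T(q_j+\varepsilon_j)\,d\mu_j-\lambda_j\cdot h_j. \tag{15}
$$
Here $\theta'$ comes from the two terms of (9) that contain $\theta$. It always satisfies $\theta'\ge-\theta$, and in case (I) it satisfies $\theta'\ge\theta/4$.

Next consider a pair $(\omega',\sigma')$ from the set in (2). The chain rule gives a subgradient $p'$ of the norm at $K(t,\tilde z)-\tilde sc_j-\dot{\tilde x}$, a pair $(\varphi',-\sigma)\in M_2w\,\partial D_j(t,G(t,\tilde z),\tilde s)$, and a vector $u^*$, such that
$$
|p'-p_j|\le\delta_j,\quad \sigma'=-p'\cdot c_j-\sigma,\quad (\omega',u^*)\in\partial_z\mathscr H(t,\tilde z,p',\varphi'),\quad |u^*|\le w\psi_j .
$$
In particular, $|p_j|\le2$ a.e. If the third term of $V$ is positive, then $|p'|=1$ on a set of positive measure. Thus, in case (II),
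$$
\mu_j(T)+|\lambda_j|+\|p_j\|_\infty\ge1-\delta_j. \tag{16}
$$

The vector $(\omega',u^*)$ lies within $w|p'|$ of $\partial_z(\varphi'\cdot G)(t,\tilde z)$. Using (11), Lemma 3(a) and Lemma 2(c), we conclude that $(\omega',\varphi')$ belongs to the set $\mathscr E_j(t)$ defined by
$$
\begin{gathered}
|\omega'|+|\varphi'|\le Cw(|p_j|+\psi_j),\qquad
\operatorname{dist}\big((\omega',0),\partial_z\mathscr H(t,\tilde z,p_j,\varphi')\big)\le2w\psi_j,\\
\operatorname{dist}(\varphi',N_{\Gamma(t)}(y'))\le\delta_j|\varphi'|\ \text{ for some }y'\in\Gamma(t)\text{ with }|y'-G(t,\tilde z)|\le2\rho_j|e_j|+\delta_j\varepsilon_j .
\end{gathered} \tag{17}
$$
Moreover, Lemma 2(b) gives
$$
-\sigma'\le p_j\cdot c_j+\delta_j|c_j|+\varphi'\cdot e'\qquad\text{for all }e'\in E_j(t).
$$
These inequalities are preserved by convex combinations. By (2) and measurable selection, there is a measurable $\varphi_j$ such that, a.e., $(\omega_j,\varphi_j)\in\operatorname{co}\mathscr E_j(t)$ and the inequalities hold for $(\sigma_1,\varphi_j)$. Together with (1) and (15), this yields
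$$
\int_T(q_j+\varepsilon_j)\,d\mu_j+\lambda_j\cdot h_j+\int_a^b(p_j\cdot c_j+\varphi_j\cdot e_j')\,dt+\delta_j\|c_j\|_1\ge\theta' \tag{18}
$$
for every measurable selection $e'_j$ of $E_j$. Finally, (13), (14), (17) and Gronwall's inequality give
$$
\|p_j\|_\infty\le C(\mu_j(T)+|\lambda_j|+\delta_j). \tag{19}
$$

**Step 5: passage to the limit.** If, for some $\theta$, case (I) occurs for infinitely many $j$, keep this $\theta$ and these indices. Otherwise choose indices $j\to\infty$ and parameters $\theta_j\to0$ for which (II) occurs. Write $\tilde z_j$ for the corresponding points of Step 3.

Passing to a subsequence, we may assume the following:

- $\sum\delta_j<\infty$, $\lambda_j\to\lambda$ and $\beta_j\to\beta$;
- $\mu_j\to\mu$ weakly\*, and the measures $|\nu_j|$ converge weakly\*;
- the images of $\mu_j$ under $\tau\mapsto(\tau,\alpha_j(\tau))$ converge weakly\* to a measure $\Pi$;
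- $(1-\chi_{B_j})(\omega_j,\varphi_j)/w\to(\omega,\varphi)/w$ weakly\* in $L^\infty$.

By (10) and (13), $(\tilde x_j-\hat x)/\varepsilon_j\to\xi$ uniformly, while $(\tilde u_j-\hat u)/\varepsilon_j\to\eta$ and $\psi_j\to0$ a.e. On $B_j$ we have $|\omega_j|+|\varphi_j|\le Cw\psi_j$, so $(\omega_j,\varphi_j)\to(\omega,\varphi)$ weakly in $L^1$.

Every $(\tau,\alpha')\in\operatorname{supp}\Pi$ is a limit of points $(\tau_j,\alpha_j(\tau_j))$, hence $\alpha'\in\partial_Tf(\tau;\xi)$. Disintegrate $\Pi$ with respect to $\mu$, and let $\alpha(\tau)$ be the barycenter of the conditional measure. At an isolated point of positive mass, this measure is a limit of Dirac measures and is therefore a Dirac measure. Also, $\beta_j$ lies within $L|\lambda_j-\lambda|$ of $\partial(\lambda\cdot k)(\tilde x_j[r])$. This proves (M2).

Now $\nu_j\to\nu$ weakly\*, and $\nu_j(]t,b])\to\nu(]t,b])$ unless $t$ is an atom of $\lim|\nu_j|$. By (14), $p_j$ converges boundedly a.e. to a function $p$ satisfying (M3).

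For a.e. $t$ the sets $\mathscr E_j(t)$ are bounded uniformly in $j$. The points $y'$ in (17) have the form $\hat G(t)+\varepsilon_j(v(t)+o(1))$. The sum rule then shows that the compact set $\operatorname{Limsup}_j\mathscr E_j(t)$ lies in $\mathscr E(t,p(t))$. Mazur's lemma gives (M4).

To prove (M5), fix $t$ outside a null set and let $u$ be as in that condition. By Lemmas 2 and 3(b), there are points $u'_j\to u$ at which the functions $\Phi$ and $P$ of Step 3 vanish for large $j$. Substitute $u_j'$ and
$$
\dot x=\dot{\tilde x}_j+K(t,\tilde x_j,u'_j)-K(t,\tilde z_j)
$$
in (3). We obtain
$$
p_j\cdot\big(K(t,\tilde x_j,u'_j)-K(t,\tilde z_j)\big)+2w\delta_j|u'_j-\tilde u_j|\ge0,
$$
and (M5) follows in the limit.

**Step 6: the inequality and nontriviality.** For the first assertion put $e':=e$. For the second, let $e'$ be any measurable selection of $\mathscr D$ with $e'-e$ bounded.

Let $e'_j(t)$ be the projection of $e_j(t)+e'(t)-e(t)$ on the convex set $E_j(t)$. Then $|e'_j-e_j|\le|e'-e|$. Also, $\operatorname{dist}(e'(t),E_j(t))\to0$ a.e.; in the convex case this uses $\iota(\Gamma(t))/\delta_j\to\infty$. Hence $e_j'\to e'$ a.e. and $\int w|e'_j-e'|\,dt\to0$.

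By (13), the integral of $\varphi_j\cdot e'_j$ over $B_j$ tends to zero. Therefore $\int\varphi_j\cdot e'_j\to\int\varphi\cdot e'$. The functions $c_j$ are uniformly integrable, so Egorov's theorem gives $\int p_j\cdot c_j\to\int p\cdot c$. Since $f^\sharp$ is a decreasing limit of continuous strict majorants, (6) gives $\limsup\int q_j\,d\mu_j\le\int f^\sharp d\mu$. Thus (18) implies
$$
\int_Tf^\sharp d\mu+\lambda\cdot h+\int_a^b(p\cdot c+\varphi\cdot e')\,dt\ge
\begin{cases}\theta/4&\text{in case (I)},\\ 0&\text{in case (II)}.\end{cases} \tag{20}
$$

Suppose that $(\mu,\lambda)=0$. Then $\|p_j\|_\infty\to0$ by (19), and $\varphi=0$ by (13) and (17). This contradicts (20) in case (I) and (16) in case (II). Furthermore, $f^\sharp=-\infty$ on the open set $\{\hat f<0\}$, so this set is $\mu$-null by (20). This proves (M1) and (5).

In the convex case the multiplier does not depend on $e'$. Choose $e'(t)$ measurably to minimize $\varphi(t)\cdot e'$ over the points of $\mathscr D(t)$ within distance $i$ of $e(t)$. Letting $i\to\infty$ in (20), monotone convergence gives the second assertion. □

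## 5. Second-order conditions

Fix a sequence $\varepsilon_j\downarrow0$ and put $\rho_j:=\varepsilon_j^2/2$. For a measurable $v$, the second-order tangent set along this sequence is
$$
\Gamma''(t):=\{\gamma:\operatorname{dist}(\hat G(t)+\varepsilon_jv(t)+\rho_j\gamma,\Gamma(t))=o(\rho_j)\}.
$$
Let $\xi$ be absolutely continuous and $\eta$ measurable. We call $\zeta=(\xi,\eta)$ a *regular critical direction with second-order tangent* $\gamma$ if $\gamma$ is measurable and there are measurable $v,K'',G''$ and a vector $k''$ with the following properties.

- **(D1)** $k((\hat x+\varepsilon_j\xi)[r])/\rho_j\to k''$, and for every $\tau\in T$,
$$
f^\sharp(\tau):=\limsup_{\tau'\to\tau,\ j\to\infty}\frac{f(\tau',(\hat x+\varepsilon_j\xi)[\tau'])}{\rho_j}<\infty .
$$
- **(D2)** For a.e. $t$ we have $\gamma(t)\in\Gamma''(t)$ and
$$
K_j:=\frac{K(t,\hat z+\varepsilon_j\zeta)-\hat K-\varepsilon_j\dot\xi}{\rho_j}\to K'',\qquad
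G_j:=\frac{G(t,\hat z+\varepsilon_j\zeta)-\hat G-\varepsilon_jv}{\rho_j}\to G''.
$$
- **(D3)** There is a measurable $g\ge|\zeta|^2+|\gamma|$ with $\int wg\,dt<\infty$ such that
$$
|K_j|\le wg,\qquad |G_j|\le g,\qquad \operatorname{dist}(\hat G+\varepsilon_jv,\Gamma(t))\le\rho_jg
$$
for a.e. $t$ with $\varepsilon_j|\zeta(t)|\le\min\{\bar\varepsilon,R\}$.

For smooth data, (D1) and (D2) contain the linearized constraints, and $K'',G'',k''$ are the second derivatives in the direction $\zeta$. Integrable bounds like (D3) are used for control constraints in [8] and [9].

**Theorem 3.** *Let $\hat z$ be a regular solution of $(\mathscr P)$ with radius $R$. For every regular critical direction $\zeta$ with second-order tangent $\gamma$, there is a multiplier $(\mu,\lambda,p,\varphi)$ satisfying* (M1)–(M5) *in the direction $(\zeta,v)$ and*
$$
\int_Tf^\sharp\,d\mu+\lambda\cdot k''+\int_a^b(p\cdot K''+\varphi\cdot G'')\,dt\ \ge\ \int_a^b\varphi\cdot\gamma\,dt. \tag{21}
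$$
*If $\Gamma(t)$ is convex for a.e. $t$, the multiplier can be chosen so that (21) holds with the right side*
$$
\int_a^b\delta^*(\varphi(t);\Gamma''(t))\,dt. \tag{22}
$$

**Remarks.** 1. By (21), $\mu$ vanishes on $\{f^\sharp=-\infty\}$. The envelope term of [13] and [16] is accounted for by $f^\sharp$; see (23) below.

2. Suppose that (ii) consists of equalities and inequalities $G_i\le0$. Assume that $v_i=0$ for the equalities and $v_i\le0$ on $\{\hat G_i=0\}$ for the inequalities. Then $0\in\Gamma''(t)$. Where $\hat G_i<0$, we have
$$
(\hat G_i+\varepsilon v_i)^+\le\varepsilon^2(v_i^+)^2/(4|\hat G_i|).
$$
Hence the last bound in (D3) can be met if $w(v_i^+)^2/|\hat G_i|$ is integrable on $\{\hat G_i<0\}$, and with $\gamma=0$ the right side of (21) is zero. In [16, Theorem 5] the quotient $(v_i^+)^2/|\hat G_i|$ must be essentially bounded.

*Proof of Theorem 3.* We build an approximating sequence by truncation. Put
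$$
\varkappa_j:=\varepsilon_j+\int_{\{g>1/\varepsilon_j\}}wg\,dt\to0,\qquad I_j:=\{t:\varepsilon_j^2g(t)\le\varkappa_j\}\supset\{g\le1/\varepsilon_j\},
$$
$$
x_j:=\hat x+\varepsilon_j\xi,\qquad u_j:=\hat u+\varepsilon_j\chi_{I_j}\eta .
$$
On $I_j$ we have $\varepsilon_j|\zeta|\le\sqrt{\varkappa_j}$, and almost every $t$ belongs to $I_j$ for large $j$. So (A1) and (A4) hold.

On $I_j$, let $y_j$ be a measurable projection of $\hat G+\varepsilon_jv+\rho_j\gamma$ on $\Gamma(t)$. Elsewhere let $y_j:=\hat G$. Put $e_j:=(G(t,z_j)-y_j)/\rho_j$.

On $I_j$, for large $j$, we have $c_j=K_j$, $|c_j|\le wg$, $|e_j|\le4g$ and $\rho_j|e_j|\le2\varkappa_j$. Moreover, $c_j\to K''$ and $e_j\to G''-\gamma$ a.e.

Off $I_j$ we have $\rho_j|e_j|\le L\varepsilon_j\|\xi\|_\infty$. Since (D2) and (R2) imply $|\dot\xi|\le w|\zeta|$, we also have there
$$
|c_j|+w|e_j|\le Cw|\zeta|/\varepsilon_j\le Cwg/\sqrt{\varkappa_j}.
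$$
The integral of the right side over the complement of $I_j$ is at most $C\sqrt{\varkappa_j}$.

Dominated convergence now gives (A2) and (A3), with $c=K''$, $h=k''$ and $e=G''-\gamma$. Finally, $\mathscr D(t)=G''(t)-\Gamma''(t)$ a.e. Both assertions follow from Theorem 2. □

## 6. Application to differentiable constraints, and examples

**Corollary.** *Theorem 3 implies* [16, Theorem 4]*, with the additional conclusion* (M5) *for some $R>0$.*

*Proof.* We use the notation of [16, Section 5], with second derivatives normalized as in [16, Section 2]. Let $T$ be the disjoint union of the sets $T_i$ and $S_i$, and let $T_0$ be the union of the $T_i$. Take $(G,H)\in\Gamma\times\{0\}$ as the mixed constraint, with multiplier $(\varphi,\psi)$. For small $R$ and $\bar\varepsilon$, conditions (R1), (R2) and (R4) follow directly from the hypotheses there.

We check (R3). The determinant condition on the bounded matrix $J(t)$ gives $c_0>0$ with
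$$
|\hat G_u^T\varphi+\hat H_u^T\psi|+\sum_{i=1}^q|\varphi\cdot v_i|\ge c_0|(\varphi,\psi)|\quad\text{a.e.}
$$
Given $\epsilon>0$, each of the functions $\pm v_i$ is uniformly within $\epsilon$ of a nonnegative multiple of $y(\cdot)-\hat G$, for some selection $y(\cdot)$ of $\Gamma$. Hence every $\varphi\in N_\Gamma(y')$ satisfies
$$
|\varphi\cdot v_i(t)|\le\big(\epsilon+C_\epsilon|y'-\hat G(t)|\big)|\varphi| .
$$
Choose first $\epsilon$, and then $R$ and $\bar\varepsilon$, small. For the normals occurring in (4), the sum over $i$ is then at most $c_0|\varphi|/3$. By uniform strict differentiability, we can also make $u^*$ differ from $\hat G_u^T\varphi+\hat H_u^T\psi$ by at most $c_0|(\varphi,\psi)|/3$. So (4) holds with $\kappa=3/c_0$.

Now let $(\xi,\eta)$ be regular and critical in the sense of [16], and let $v=\hat G_x\xi+\hat G_u\eta$. If $y$ belongs to the nonempty set $\Gamma^\circ(\hat G,v)$, then $\hat G+\varepsilon v+\varepsilon^2y\in\Gamma$ a.e. for small $\varepsilon$. Thus $(2y,0)$ is a bounded second-order tangent, and (22) is at least the right side of [16, (20)]. The difference quotients of $(G,H)$ converge uniformly. Those of $K$ converge in $L^1$, hence a.e. and with an integrable majorant along a suitable sequence $\varepsilon_j$. This gives (D2) and (D3).

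For (D1), put $a_f:=\hat f$ and $b_f:=\hat f^\circ_{[T]}(\cdot\,;\xi)$. As in the proof in [16], the derivatives are those of the functional $x\mapsto f(\tau,x[\tau])$. Both functions are upper semicontinuous. The quotient $(a_f+\varepsilon b_f)/\varepsilon^2$ is nonpositive where $b_f\le0$. Where $b_f>0$, criticality gives $a_f<0$, and the quotient is at most $-b_f^2/(4a_f)$. Near a point where $a_f<0$ or $b_f<0$, it tends to $-\infty$. Its upper limit is therefore at most $-\hat\sigma_{[f]}$ everywhere, and
$$
f^\sharp\le\hat f^{\circ\circ}_{[T]}-2\hat\sigma_{[f]}<\infty. \tag{23}
$$

Theorem 3 thus applies, and (21)–(23) give [16, (20)]. For convex $\Gamma$, the cone $N_\Gamma(\hat G;v)$ lies in the convex cone $N_\Gamma(\hat G)\cap v^\perp$ (see [10]). So (M4) gives [16, (16)], together with $\omega=\hat{\mathscr H}_x$ and $\hat{\mathscr H}_u=0$. Finally, $\operatorname{co}\partial_Tf(\tau;\xi)\subset\partial_{[T]}\hat f(\tau)$. After a change of $\alpha$ on a $\mu$-null set, (M1)–(M3) give the remaining assertions. □

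In the first example the first-order conditions hold, the dynamics need not be even directionally differentiable along the arc, and Theorem 3 excludes optimality.

**Example 1.** Let $\psi_1,\psi_2:\mathbf R\to\mathbf R$ be arbitrary $1$-Lipschitz functions vanishing at zero. Minimize $x_2(\pi)$ subject to
$$
\dot x_1=u+\psi_1(x_2),\qquad \dot x_2=u^2-4x_1^2+\psi_2(x_2),\qquad x(0)=0,\quad x_1(\pi)=0 .
$$
At the zero arc, (M1)–(M4) imply that on $[0,\pi[$ we have $p_1=0$, $p_2>0$ and $|\dot p_2|\le p_2$. Multipliers exist: take $p_2(t)=e^{c(\pi-t)}$ with $c\in\partial\psi_2(0)$. They satisfy (M5) for every $R$.

The direction $\xi=(\sin t,0)$, $\eta=\cos t$ is regular and critical. With
$$
A:=\int_0^\pi p_2\cos^2t\,dt,\qquad B:=\int_0^\pi p_2\sin^2t\,dt>0,
$$
inequality (21) reads $A\ge4B$. But integration by parts gives
$$
A-B=-\int_0^\pi\dot p_2\sin t\cos t\,dt\le\tfrac12(A+B),
$$
so $A\le3B$ for every multiplier. The zero arc is therefore not a weak local minimum.

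The second example shows that the integrability in (D3) cannot be replaced by a weak-$L^1$ bound on $g$, or by an $L^1$ bound on the quotients, even for linear constraints.

**Example 2.** On $[0,1]$, minimize $-x_1(0)-x_2(0)^2/4$ subject to
$$
\dot x_1=x_2+u,\qquad \dot x_2=0,\qquad -u-t\le0,\qquad x_1(t)\le0,\qquad -x_2(0)\le0 .
$$
An admissible arc with $c:=x_2(0)\le1$ satisfies $0\ge x_1(c)\ge x_1(0)+c^2/2$, so its cost is at least $c^2/4$. The zero arc is thus a regular solution with any radius.

Take $\xi=(0,1)$, $\eta=-1$, $v=1$ and $\gamma=0$. Conditions (D1) and (D2) hold with $K''=0$ and $G''=0$. The bounds in (D3) hold with the nonintegrable function $g=2+1/(2t)$, and
$$
\int_0^1\operatorname{dist}(\hat G+\varepsilon_jv,\Gamma)\,dt=\rho_j\qquad(\varepsilon_j\le1).
$$
Every multiplier has $\varphi=0$ and $p_1=0$. By (M3), the part of $\mu$ belonging to the state constraint is then an atom at $t=0$, whose mass equals the weight of the objective.

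The function $f^\sharp$ equals $-1/2$ for the objective, $0$ for the state constraint, and $-\infty$ for the last constraint. Hence (21) would force $\mu=0$. There is no endpoint equality, so this contradicts (M1).
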